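# Universal priors under contamination: pretraining for empirical Bayes without a hierarchical model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cannella, Teh, Han and Polyanskiy showed that pretraining on a simple hierarchical prior solves Poisson empirical Bayes with regret $O\big(\frac{\log^3 n}{n(\log\log n)^2}\big)$ for every bounded test prior. We ask what remains of this guarantee when an adversary adds correctly simulated training examples from an arbitrary $n$-dimensional prior. The answer depends on the symmetry of the learner. At any fixed contamination level, the best achievable regret is $\Theta\big(\frac{\log^3 n}{n(\log\log n)^2}\big)$ for a permutation-equivariant learner and $\Theta\big(\frac{\log^2 n}{\sqrt n\log\log n}\big)$ for an unrestricted one. We also find the sharp dependence on the clean fraction of the corpus, which can be as small as $e^{-o(n)}$ in the first case and $e^{-o(\sqrt n)}$ in the second. The proofs use a change of measure in place of posterior contraction. They lead to a characterization of exchangeable universal priors: apart from a degeneracy at zero, these are the priors under which no open set of empirical distributions is exponentially unlikely.

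## 1 Introduction

In the Poisson empirical Bayes (EB) problem, means $\theta_1,\dots,\theta_n$ are drawn independently from an unknown $G\in\mathcal P([0,A])$, and one observes independent counts $X_i\sim\mathrm{Poi}(\theta_i)$. Let $f_G$ be the pmf of one count, let $p_G=f_G^{\otimes n}$, and let $\theta_G(y)=\mathbb E_G[\theta_1\mid X_1=y]$. The regret of an estimator $T:\mathbb N^n\to[0,A]^n$ is
$$\mathsf{Regret}(T;G)=\frac1n\,\mathbb E_G\sum_{i=1}^n\big(T_i(X)-\theta_G(X_i)\big)^2 .$$
Throughout, $n$ is large, constants depend only on $A$ unless indicated otherwise, and
$$k_n=\frac{\log n}{\log\log n},\qquad R_n=k_n\log n .$$
The minimax regret is $\Theta(k_n^2/n)$ [PW21].

Pretraining [TJP25] builds an estimator by drawing vectors $\theta$ from a *training prior* $Q$ on $[0,A]^n$, simulating $X$, and regressing $\theta$ on $X$. Write $q$ for the pmf of $X$ under $Q$. With unlimited data, an unrestricted learner returns
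$$T_Q(x)=\mathbb E_Q[\theta\mid X=x],$$
which we set to zero where $q(x)=0$. A permutation-equivariant learner, such as a transformer without positional encoding, returns $T_{\bar Q}$, where $\bar Q$ is the average of $Q$ over coordinate permutations. This is because an equivariant map has the same risk under $Q$ and $\bar Q$, and $T_{\bar Q}$ is equivariant.

Cannella, Teh, Han and Polyanskiy [CTHP26] call a sequence of training priors *universal* if $\sup_G\mathsf{Regret}(T_Q;G)\to0$. They study hierarchical priors $Q_\Pi=\int G^{\otimes n}\,\Pi(\mathrm dG)$, where $\Pi$ is a prior-on-priors (PoP). Their *simple PoP* draws a sufficiently large multiple of $k_n$ uniform atoms, with uniform weights on the simplex. It has regret $O(k_nR_n/n)$, a factor $\log n$ above the minimax rate.

Their sufficient condition is a lower bound on prior mass, which suggests that further training data can do little harm. Their proof, however, is by posterior contraction for the latent $G$, so it needs the whole corpus to be hierarchical. A corpus that also contains time series, sorted vectors or reused vectors has no latent $G$. This leads to our question.

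> **Does a universal prior stay universal when arbitrary, correctly simulated examples are added to the training data?**

Let a designer choose a training prior $Q_0$, and let an adversary then choose another one, $Q_1$. The learner is trained on $Q=(1-\varepsilon)Q_0+\varepsilon Q_1$. Define
$$\mathsf R^{\rm PE}_n(\varepsilon)=\inf_{Q_0}\sup_{Q_1,G}\mathsf{Regret}(T_{\bar Q};G),\qquad \mathsf R^{\rm all}_n(\varepsilon)=\inf_{Q_0}\sup_{Q_1,G}\mathsf{Regret}(T_{Q};G).$$
For $0<t\le e^{-e}$ put $\kappa(t)=\frac{\log(1/t)}{\log\log(1/t)}$ and $\psi(t)=t\kappa(t)$. For larger $t$ put $\psi(t)=\psi(e^{-e})$.

**Theorem 1.1.** *There is $c_0>0$ such that, uniformly over $\varepsilon\in[e^{-c_0R_n},1)$,*
$$\mathsf R^{\rm PE}_n(\varepsilon)\asymp\psi\Big(\frac Ln\Big),\qquad \mathsf R^{\rm all}_n(\varepsilon)\asymp\min\Big\{1,\frac L{\sqrt n}\Big\},\qquad\text{where } L=R_n+\log\frac1{1-\varepsilon}.$$
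*The simple PoP attains both upper bounds. In particular, for $e^{-c_0R_n}\le\varepsilon\le1-e^{-R_n}$,*
$$\mathsf R^{\rm PE}_n(\varepsilon)\asymp\frac{\log^3n}{n(\log\log n)^2},\qquad \mathsf R^{\rm all}_n(\varepsilon)\asymp\frac{\log^2n}{\sqrt n\,\log\log n}.$$

Four comments are in order. First, the theorem gives a statistical reason to omit positional encoding. The two learners coincide on a clean hierarchical corpus. Yet a superpolynomially small fraction of correctly labeled data separates their worst-case regrets by a factor of nearly $\sqrt n$, however the clean corpus is designed.

Second, the rate in [CTHP26], including its extra logarithm, is exactly optimal among guarantees that survive contamination. The adversary in this lower bound adds a single i.i.d. prior. The logarithm therefore cannot be removed from their general theorem on thick PoPs.

Third, the two learners break down at different points. An equivariant learner can be kept universal exactly when the clean fraction $1-\varepsilon$ is $e^{-o(n)}$. An unrestricted learner needs $e^{-o(\sqrt n)}$.

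Finally, like the main results of [CTHP26], these statements concern population risk minimizers. We do not analyze training dynamics.

### 1.1 Covering priors

The upper bounds use only one property of the training prior: it should not assign much less probability to the test data than the test distribution does.

**Definition 1.** The *coverage error* of $Q$ at $G$ and level $L\ge0$ is
$$\delta_L(Q,G)=\mathbb P_G\big(q(X)<e^{-L}p_G(X)\big).$$

Let $T_Q^{\rm pool}$ be the estimator obtained by averaging the outputs of $T_Q$ over coordinates with equal counts. If $Q$ is exchangeable, then $T_Q^{\rm pool}=T_Q$.

**Theorem 1.2.** *Let $Q$ be any prior on $[0,A]^n$ and let $G\in\mathcal P([0,A])$.*

*(a) For every $L\ge k_n$,*
$$\mathsf{Regret}(T^{\rm pool}_Q;G)\le C\psi(L/n)+A^2\delta_L(Q,G).$$

*(b) For every $L\ge0$,*
$$\mathsf{Regret}(T_Q;G)\le16A^{3/2}\,\frac{L+2}{\sqrt n}+A^2\delta_L(Q,G).$$

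Part (a) also provides a repair at test time: pooling the outputs of an unrestricted learner restores the equivariant rate. The next lemma connects coverage with the thickness condition of [CTHP26].

**Lemma 1.1.** *Suppose that some $G'$ satisfies*
$$\mathsf{TV}(f_G,f_{G'})\le n^{-2},\qquad \Pi\{H:\chi^2(f_{G'}\|f_H)\le r^2\}\ge e^{-E}.\tag{1}$$
*Then $\delta_L(Q_\Pi,G)\le4/n$ for $L=E+nr^2+\log(2n)$.*

By [CTHP26, Lemma 1.1], the simple PoP satisfies (1) for every $G$, with $r^2=1/n$ and $E=O(R_n)$. This is the only result of that paper that we use. With $Q_0=Q_\Pi$, both $Q$ and $\bar Q$ dominate $(1-\varepsilon)Q_\Pi$. Their coverage errors at level $CR_n+\log\frac1{1-\varepsilon}$ are thus at most $4/n$, and the upper bounds in Theorem 1.1 follow from Theorem 1.2.

### 1.2 Which priors are universal?

For exchangeable priors there is a converse. Let $\nu_\theta=\frac1n\sum_i\delta_{\theta_i}$, and give $\mathcal P([0,A])$ the weak topology. We say that a sequence $(Q_n)$ *charges* a set $U$ if $Q_n(\nu_\theta\in U)=e^{-o(n)}$.

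**Theorem 1.3.** *For a sequence of exchangeable priors $Q_n$ on $[0,A]^n$, the following are equivalent.*

*(i) The sequence is universal, and for some $b>0$ it charges the set of distributions with mean at least $b$.*

*(ii) The sequence charges every nonempty open subset of $\mathcal P([0,A])$.*

**Corollary 1.1.** *A PoP that does not depend on $n$ is universal if and only if it has full support.*

The second condition in (i) cannot be dropped. For the simple PoP, the prior $(1-e^{-n})\delta_0^{\otimes n}+e^{-n}Q_\Pi$ violates (ii). Its Bayes estimator differs from $T_{Q_\Pi}$ only by shrinking the output at $x=0$. This costs at most $f_G(0)^n\theta_G(0)^2=O(n^{-2})$ in regret, so the prior is universal.

Theorem 1.3 covers corpora that are far from hierarchical. For example, train an equivariant learner on a pool of $e^{o(n)}$ fixed vectors, with fresh Poisson noise each time. The result is universal as soon as the empirical distributions of these vectors become dense, however slowly the pool grows.

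### 1.3 Related work

**Empirical Bayes.** Robbins' estimator [Rob56] is minimax rate-optimal for bounded Poisson priors [BGR13, PW21]. Hierarchical Bayes estimators were analyzed asymptotically by Datta [Dat91], who gave a full-support sufficient condition for compact exponential families. Rates were obtained in [CTHP26, IK26, FF26] through posterior contraction, under hierarchical priors. The Bayes rule for a randomly permuted vector is studied in [GR09, HNW24, LH25], with data generated from that same vector. Our training prior is arbitrary and differs from the test prior.

**Pretraining and contamination.** Ma, Wang and Samworth [MWS25] prove that pretrained predictors adapt within mixtures of task distributions, where examples are conditionally i.i.d. given the task. Our adversary is a population version of clean-label poisoning [SHN+18]. It uses the $\varepsilon$-contamination class of robust Bayesian analysis [BB86], applied to the joint law of all $n$ parameters.

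**Information-theoretic tools.** The identities of [Ver10, AW12] express relative entropy as an integral of mismatched estimation loss over noise levels, whereas we need a bound at one noise level. Several of our ingredients have precedents:

- Combining a Stein-type identity with a change of measure is familiar from exponential weighting [LB06].
- The quadratic process in Lemma 2.1 is an offset process [LRS15], related to the ERM analysis in [JPTW23].
- Lemma 2.2 is a packing version of the strong converse for universal coding [MF95].
- The gain from high-degree perturbations in Lemma 2.3 also underlies the lower bounds in [PW21, CW26].
- The codebook in Section 2.4 is motivated by condensation in the random energy model [Der81].

## 2 Analysis via change of measure

### 2.1 Preliminaries

Let $e_i$ be the $i$-th unit vector. Where $q(x)>0$,
$$T_{Q,i}(x)=(x_i+1)\frac{q(x+e_i)}{q(x)},\qquad\text{and in particular}\qquad\theta_G(y)=(y+1)\frac{f_G(y+1)}{f_G(y)}.\tag{2}$$
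By Cauchy–Schwarz, $T_{Q,i}(x)$ is nondecreasing in $x_i$.

Let $N_y=N_y(x)$ be the number of coordinates of $x$ equal to $y$. When $N_y>0$, define
$$\bar\theta(y)=\frac1{N_y}\sum_{i:x_i=y}\theta_i,\qquad S(y)=\min\Big\{A,\frac{(y+1)N_{y+1}}{N_y}\Big\}.$$
Thus $S$ is Robbins' estimator, clipped at $A$. Terms with $N_y=0$ are omitted from sums involving these quantities.

### 2.2 Pooled Bayes estimators are close to Robbins' estimator

The next lemma holds for each fixed $\theta$, and hence under every training prior.

**Lemma 2.1.** *For an integer $K\ge1$, let $F=\sum_{y<K}N_y(\bar\theta(y)-S(y))^2$ and $B_K=144A^2+64AK$. For every $\theta\in[0,A]^n$,*
$$\mathbb E_\theta\exp(F/B_K)\le e^{2K}.$$

**Proof of Theorem 1.2(a), assuming Lemma 2.1.** When $q(x)>0$, the pooled output at count $y$ is $\tau(y)=\mathbb E_Q[\bar\theta(y)\mid X=x]$. Put
$$\Gamma(x)=\sum_{y<K}N_y(\tau(y)-S(y))^2 .$$
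Jensen's inequality gives $\Gamma(x)\le\mathbb E_Q[F\mid X=x]$, and then
$$\sum_xq(x)\exp(\Gamma(x)/B_K)\le e^{2K}.\tag{3}$$
Let $\mathcal E=\{q\ge e^{-L}p_G\}$. Changing measure on $\mathcal E$, we get
$$\mathbb E_G[\Gamma\mathbf 1_{\mathcal E}]\le B_K\log\mathbb E_Ge^{\Gamma\mathbf 1_{\mathcal E}/B_K}\le B_K\log(1+e^{L+2K}).$$

Now compute $\bar\theta$ and $F$ from the test parameters. Lemma 2.1 gives $\mathbb E_GF\le2KB_K$. Given $X$, these parameters are independent with means $\theta_G(X_i)$, so
$$\mathbb E_G\sum_{y<K}N_y(\bar\theta(y)-\theta_G(y))^2\le KA^2 .$$
On $\mathcal E$, for counts below $K$, we split $\tau-\theta_G=(\tau-S)+(S-\bar\theta)+(\bar\theta-\theta_G)$. Elsewhere we bound each squared error by $A^2$. Since $\mathbb P_G(X_1\ge K)\le A^K/K!$,
$$\mathsf{Regret}(T_Q^{\rm pool};G)\le\frac{CK(K+L)}n+\frac{A^{K+2}}{K!}+A^2\delta_L(Q,G).$$
If $L/n\le e^{-e}$, take $K=\lceil C\kappa(L/n)\rceil$ with $C$ large. Then $A^K/K!\le L/n$ and $K\lesssim k_n\le L$, which gives the claim. For larger $L$ the claim is trivial. ∎

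### 2.3 Unrestricted Bayes estimators

**Proof of Theorem 1.2(b).** Let $\tilde Q=(Q+e^{-L}G^{\otimes n})/(1+e^{-L})$, with pmf $\tilde q$ and Bayes estimator $T$. Then
$$T_i(x)-\theta_G(x_i)=\frac{q(x)}{q(x)+e^{-L}p_G(x)}\,\big(T_{Q,i}(x)-\theta_G(x_i)\big).$$
Consequently
$$\mathsf{Regret}(T_Q;G)\le4\,\mathsf{Regret}(T;G)+A^2\delta_L(Q,G).\tag{4}$$

Put $h=\log(\tilde q/p_G)$. We have $h\ge-L-1$ and $\mathbb E_Ge^h\le1$. Since $(h_+)^2\le e^h$, it follows that $\mathbb E_Gh^2\le(L+2)^2$.

Let $\ell(u,v)=u\log(u/v)-u+v$, which is at least $(u-v)^2/(2A)$ on $[0,A]^2$. For $G\ne\delta_0$, (2) gives
$$\frac{T_i(x)}{\theta_G(x_i)}=e^{h(x+e_i)-h(x)},\qquad\mathbb E_G[\theta_G(X_i)h(X+e_i)]=\mathbb E_G[X_ih(X)].$$
Together with $\mathbb E_G\theta_G(X_i)=\mathbb E_GX_i$, these yield
$$\sum_i\mathbb E_G\,\ell(\theta_G(X_i),T_i)=\mathbb E_G\Big[h\sum_i(\theta_G(X_i)-X_i)\Big]+\mathbb E_G\sum_i(T_i-X_i).\tag{5}$$
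For $G=\delta_0$, (5) is immediate.

The variables $\theta_G(X_i)-X_i$ are independent and centered, with variance at most $A$. By Cauchy–Schwarz, the first term on the right of (5) is at most $(L+2)\sqrt{An}$.

For the second term, note that for every $\theta$ and $s>0$,
$$\mathbb E_\theta\, e^{s\sum_i(\theta_i-X_i)}=e^{(s+e^{-s}-1)\sum_i\theta_i}\le e^{Ans^2/2}.$$
Average over $\tilde Q$, apply Jensen's inequality given $X$, and use $p_G\le e^{L+1}\tilde q$. This gives
$$\mathbb E_G\,e^{s\sum_i(T_i-X_i)}\le e^{L+1+Ans^2/2}.$$
Applying Jensen's inequality again and optimizing $s$ bounds the second term by $\sqrt{2An(L+1)}\le(L+2)\sqrt{An}$. Hence $\mathsf{Regret}(T;G)\le4A^{3/2}(L+2)/\sqrt n$, and (4) completes the proof. ∎

### 2.4 Lower bounds

Let $G_\circ=\frac12\delta_0+\frac12\mathrm{Unif}[0,A]$, and let $\mathcal G$ be the set of probability measures with $\frac34G_\circ\le G\le\frac54G_\circ$. With $a=\frac34f_{G_\circ}(1)>0$, every $G\in\mathcal G$ satisfies
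$$G(\{0\})\ge\tfrac38,\qquad\theta_G(y)\ge\theta_G(0)\ge f_G(1)\ge a\quad\text{for all }y.\tag{6}$$
Every training prior covers some member of $\mathcal G$ poorly.

**Lemma 2.2.** *There is $c_0\in(0,1]$ such that for every pmf $q_0$ on $\mathbb N^n$, some $G\in\mathcal G$ satisfies*
$$\mathbb P_G\big(q_0(X)\le e^{-2c_0R_n}p_G(X)\big)\ge1-1/n .$$

This is the constant $c_0$ of Theorem 1.1. With $\varepsilon$ and $L$ as in that theorem, on the event in the lemma we have
$$(1-\varepsilon)\,q_0(x)\le\varepsilon\,e^{-c_0L}p_G(x).\tag{7}$$

**Lemma 2.3.** *There is $t_0>0$ such that for every $G\in\mathcal G$ and $0<t\le t_0$, some $G_1\in\mathcal P([0,A])$ satisfies*
$$\chi^2(f_G\|f_{G_1})\le\tfrac32t,\qquad\mathsf{Regret}(\theta_{G_1};G)\ge c\,\psi(t).$$

**Proof of the lower bound on $\mathsf R_n^{\rm PE}$, assuming Lemmas 2.2 and 2.3.** Apply Lemma 2.2 to the pmf of $\bar Q_0$. Then apply Lemma 2.3 with $t=\min\{t_0,c_0L/(3n)\}$, and take $Q_1=G_1^{\otimes n}$. Let $w(x)$ be the posterior weight of $\bar Q_0$. By (7),
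$$\mathbb E_Gw\le\frac1n+e^{-c_0L}\,\mathbb E_G\frac{p_G}{p_{G_1}}\le\frac1n+e^{-c_0L}\Big(1+\frac{3t}2\Big)^n\le\frac2n .$$
Since $|T_{\bar Q,i}(x)-\theta_{G_1}(x_i)|\le Aw(x)$,
$$\mathsf{Regret}(T_{\bar Q};G)\ge\frac c2\psi(t)-\frac{2A^2}n\gtrsim\psi(L/n).\qquad∎$$

Against an unrestricted learner, the adversary plants a list of patterns of positions at which $\theta$ vanishes. The weights are chosen so that, with probability of order $\min\{1,L/\sqrt n\}$, one pattern that fits the test data by accident receives a constant share of the posterior.

**Proof of the lower bound on $\mathsf R_n^{\rm all}$, assuming Lemma 2.2.** Apply Lemma 2.2 to the pmf $q_0$ of $Q_0$. Put $m=\lfloor n/4\rfloor$. By (6), we can write $G=\frac mn\delta_0+(1-\frac mn)H$ for a probability measure $H$ with $\theta_H(0)\ge f_H(1)\ge a$.

*Step 1: one pattern.* For an $m$-subset $Z\subset[n]$, let $Q_Z$ set $\theta_i=0$ on $Z$ and draw the other coordinates independently from $H$. Say that $Z$ *fits* $x$ if $x$ vanishes on $Z$. The pmf of $Q_Z$ is
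$$q_Z(x)=\mathbf 1\{Z\text{ fits }x\}\,g(x),\qquad g(x)=f_H(0)^{-m}\prod_if_H(x_i).$$
A uniformly random $Z$ fits $x$ with probability $\pi(N_0)$, where $\pi(s)=\binom sm/\binom nm$.

Call $x$ *typical* if it satisfies (7) and $|N_0-nf_G(0)|\le\sqrt n$. By Chebyshev's inequality, this has $\mathbb P_G$-probability at least $\frac34-\frac1n$. Put $\pi_*=\pi(\lfloor nf_G(0)+\sqrt n\rfloor)$. Since $f_G(0)\le1-a$, we have $\pi_*\le e^{-cn}$.

Fix a typical $x$ and abbreviate $\pi=\pi(N_0)$. We claim that
$$4^{-2\sqrt n}\pi_*\le\pi\le\pi_*,\qquad\pi g(x)\ge p_G(x)/n.\tag{8}$$
The first claim holds because $N_0\ge n/3$, and $\pi(s+1)/\pi(s)=\frac{s+1}{s+1-m}\in[1,4]$ for $s\ge n/3$.

For the second, generate the test parameters from the mixture $\frac mn\delta_0+(1-\frac mn)H$, and let $B$ count the coordinates assigned to the first component. Then $\pi g$ is the pmf of $X$ given $B=m$, so Bayes' rule gives $\pi g(x)/p_G(x)\ge\mathbb P(B=m\mid x)$. Given $x$, the variable $B$ is binomial with $N_0$ trials and success probability $\frac m{nf_G(0)}\in[\frac15,\frac23]$. Its mean is within $\sqrt n$ of $m$. By Stirling's formula, $\mathbb P(B=m\mid x)\ge c/\sqrt n\ge1/n$.

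*Step 2: a layered codebook.* For $l\ge0$ set
$$\eta=\min\Big\{\frac18,\frac{c_0L}{20\sqrt n}\Big\},\qquad J_l=2^l\Big\lfloor\frac\eta{\pi_*}\Big\rfloor,\qquad\omega_l=\frac{\eta(1-\eta)^l}{J_l}.$$
Draw independent uniform $m$-subsets $Z_{l,j}$ for $l\ge0$ and $1\le j\le J_l$, and let
$$Q_1=\sum_{l\ge0}\omega_l\sum_{j=1}^{J_l}Q_{Z_{l,j}} .$$
This is a probability measure, and its construction does not depend on $x$. For the fixed typical $x$, the numbers $V_l\sim\mathrm{Bin}(J_l,\pi)$ of fitting sets in the layers are independent, and $q_1(x)=g(x)\sum_l\omega_lV_l$.

Let $l_*$ be the largest $l$ with $J_l\pi\le\eta$. By (8) it exists, and
$$J_{l_*}\pi>\eta/2,\qquad l_*\le5\sqrt n,\qquad\omega_{l_*}\ge\pi(1-\eta)^{l_*}.$$
It follows that
$$\mathbb P(V_{l_*}=1)\ge\frac\eta2(1-\eta)\ge\frac\eta4,\qquad\mathbb E\sum_{l<l_*}V_l\le\frac18,\qquad\mathbb E\sum_{l>l_*}\omega_lV_l=\pi(1-\eta)^{l_*+1}\le\omega_{l_*}.$$
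By independence and Markov's inequality, with probability at least $\frac\eta4\cdot\frac38$,
$$V_{l_*}=1,\qquad V_l=0\ \text{ for all } l<l_*,\qquad\sum_{l>l_*}\omega_lV_l\le2\omega_{l_*}.\tag{9}$$

*Step 3: the posterior.* On the event (9) we have $q_1(x)\le3\omega_{l_*}g(x)$. Moreover,
$$(1-\eta)^{l_*}\ge e^{-10\eta\sqrt n}\ge e^{-c_0L/2}\ge ne^{-c_0L}.$$
Hence (7) and (8) give $(1-\varepsilon)q_0(x)\le\varepsilon\,\omega_{l_*}g(x)$. The unique fitting set $Z$ in layer $l_*$ therefore has posterior weight $w\ge\frac14$.

Condition on which sets fit $x$, with (9) holding, and on all sets other than $Z$. This fixes every posterior weight, and leaves $Z$ uniform among the $m$-subsets of the zeros of $x$. At each $i$ with $x_i=0$, the output $T_{Q,i}(x)$ is a constant plus $w\,\theta_H(0)\mathbf 1\{i\notin Z\}$. Since $m/N_0\in[\frac15,\frac34]$, its conditional variance is at least $a^2/320$. There are at least $n/3$ such coordinates, and the target $\theta_G(0)$ is not random. Averaging over the codebook,
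$$\mathbb E\,\frac1n\sum_i\big(T_{Q,i}(x)-\theta_G(x_i)\big)^2\ge c\eta .$$
Integrating over typical $x$ shows that some codebook has $\mathsf{Regret}(T_Q;G)\gtrsim\eta\asymp\min\{1,L/\sqrt n\}$. ∎

## 3 Discussions

### 3.1 Smaller contamination

The threshold $e^{-c_0R_n}$ for the unrestricted learner is sharp up to the constant in the exponent. Let $Q_0$ come from the simple PoP, and let $\varepsilon\le\frac12$. By Lemma 1.1, outside an event of probability $4/n$, the posterior weight of $Q_1$ is at most $2\varepsilon e^{CR_n}q_1/p_G$. Its expectation is thus at most $4/n+2\varepsilon e^{CR_n}$. If $\varepsilon\le e^{-C'R_n}$ with $C'$ large, the contaminated and clean estimators are within $O(1/n)$ in mean squared distance. Hence $\mathsf R^{\rm all}_n(\varepsilon)=O(k_nR_n/n)$.

### 3.2 Incorrect labels

It is essential that the added examples follow the Poisson model. Otherwise the adversary can take $G$ from Lemma 2.2 and supply inputs $X\sim p_G$ with label $0$. The population minimizer is then $wT_{Q_0}$, where $w$ is the posterior weight of the clean data. By (7), $\mathbb E_Gw\le2/n$, so (6) shows that the regret is at least $a^2/2-2A^2/n$. The same argument with $\bar Q_0$ applies to the equivariant learner. A mislabeled fraction of $e^{-c_0R_n}$ therefore destroys universality for every choice of $Q_0$.

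### 3.3 Limitations

The codebook in Section 2.4 has exponentially many relevant patterns. We do not show that a network of practical size would learn it. The construction also uses exact zeros of $\theta$, so the unrestricted rate may differ for means bounded away from zero or for Gaussian noise. We do not treat those models.

## A Deferred proofs in Section 1

### A.1 Proof of Lemma 1.1

Restrict $\Pi$ to the set in (1) and use convexity of $u\mapsto1/u$, as in [CTHP26, Appendix C.1]. This gives
$$\mathbb E_{G'}[p_{G'}/q]\le e^E(1+r^2)^n\le e^{E+nr^2}.$$
By Markov's inequality and $\mathsf{TV}(p_G,p_{G'})\le1/n$, the event $\{p_{G'}>ne^{E+nr^2}q\}$ has $\mathbb P_G$-probability at most $2/n$. Also, $\mathbb P_G(p_G>2p_{G'})\le2\,\mathsf{TV}(p_G,p_{G'})\le2/n$. Outside these two events, $p_G\le e^Lq$. ∎

### A.2 Proof of Theorem 1.3

Let $\Psi(x)$ be the probability under $Q_n$ of observing a permutation of $x$. By exchangeability, $\Psi(x)=q(x)\,n!/\prod_yN_y!$. The same expression with $p_G$ in place of $q$ is at most one, so
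$$q(x)\ge\Psi(x)\,p_G(x)\quad\text{for every }G.\tag{10}$$
We will use that $G\mapsto f_G$ is a continuous injection of the compact space $\mathcal P([0,A])$ into $\ell_1$. Constants in this section may depend on the fixed distributions under consideration.

**Lemma A.1.** *Suppose that, along a sequence of values of $n$, the priors $Q_n$ charge every neighborhood of $G\ne\delta_0$, and $G_n\to G$. Then $\frac1n\log\Psi(X)\to0$ in $\mathbb P_{G_n}$-probability.*

*Proof.* Let $2b>0$ be the mean of $G$. Choose $\gamma_n\to0$ so slowly that $\gamma_n\ge n^{-1/3}$, that $\|f_{G_n}-f_G\|_1\le\gamma_n$, and that the set
$$\Theta_n=\Big\{\theta:\|f_{\nu_\theta}-f_G\|_1\le\gamma_n,\ \sum_i\theta_i\ge bn\Big\}$$
has $Q_n$-probability $e^{-o(n)}$. For at most $n$ independent Poisson mixtures with means in $[0,A]$, the count vector satisfies
$$\mathbb E\|N-\mathbb EN\|_1\le\sum_y\sqrt{nA^y/y!}\le C\sqrt n.\tag{11}$$
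Thus, with $\mathbb P_{G_n}$-probability tending to one, $\|N(x)/n-f_G\|_1\le2\gamma_n$ and $\sum_ix_i^4\le Cn$. Fix such an $x$, fix $\theta\in\Theta_n$, and draw independent $Y_i\sim\mathrm{Poi}(\theta_i)$. It suffices to show that $Y$ is a permutation of $x$ with probability $e^{-o(n)}$, uniformly in $x$ and $\theta$.

At least $bn/(2A)$ coordinates have $\theta_i\ge b/2$. Reserve a set $I$ of $m=\lceil\sqrt{\gamma_n}\,n\rceil$ of them, and let $N'$ be the count vector of $Y_{I^c}$. Then $\mathbb EN'_y\le nf_{\nu_\theta}(y)$ for all $y$, and $\mathbb EN'_0\le nf_{\nu_\theta}(0)-me^{-A}$. By (11), with probability at least $\frac12$,
$$\sum_{y\ge1}(N'_y-N_y(x))_+\le4\gamma_nn,\qquad N'_0\le N_0(x)+4\gamma_nn-me^{-A}\le N_0(x)-4\gamma_nn .$$
In that case, resetting at most $4\gamma_nn$ entries to zero puts $Y_{I^c}$ in the set $\mathcal C$ of vectors whose counts are coordinatewise at most $N(x)$.

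For a fixed set $D$ of positions, the probability that resetting $D$ achieves this is at most $e^{A|D|}\,\mathbb P(Y_{I^c}\in\mathcal C)$. There are $e^{o(n)}$ sets with $|D|\le4\gamma_nn$. A union bound therefore gives $\mathbb P(Y_{I^c}\in\mathcal C)=e^{-o(n)}$.

Given $Y_{I^c}\in\mathcal C$, exactly $m$ entries $z_1,\dots,z_m$ of $x$ remain unmatched. Cauchy–Schwarz gives $\sum_jz_j^2\le\sqrt{Cmn}=o(n)$. The reserved coordinates take these values with probability at least
$$\prod_je^{-A}\frac{(b/2)^{z_j}}{z_j!}\ge\exp\Big(-C\sum_j(1+z_j^2)\Big)=e^{-o(n)}.\qquad∎$$

**Proof that (ii) implies (i).** Only universality needs proof. By compactness, it suffices to show that the regret vanishes along every subsequence of test priors $G_n\to G$. By (10) and Theorem 1.2(a), it is enough that $\frac1n\log\Psi(X)\to0$ in probability. For $G\ne\delta_0$, this is Lemma A.1.

For $G=\delta_0$, fix $\beta\in(0,1)$. The distributions with mean below $2A\beta$ and with mass above $\beta/2$ on $(A/2,A]$ form a nonempty open set, which is therefore charged. With probability tending to one, $x$ has $o(n)$ nonzero entries and $\sum_ix_i^4\le Cn$. For $\nu_\theta$ in this open set, place the nonzero entries on coordinates with $\theta_i>A/2$, and zeros elsewhere. As in the last display, this arrangement has probability at least $e^{-2A\beta n-o(n)}$. Since $\beta$ is arbitrary, the claim follows. ∎

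**Proof that (i) implies (ii).** Suppose that $Q_n(\nu_\theta\in U)\le e^{-cn}$ along a subsequence, for some nonempty open $U$. Pick $G_1\in U\setminus\{\delta_0\}$.

Cover the distributions with mean at least $b$ by at most $n$ balls whose radii tend to zero. One of these balls has probability $e^{-o(n)}$. Along a further subsequence its centers converge to some $G_0\neq\delta_0$, and then $Q_n$ charges every neighborhood of $G_0$. Put $G_t=(1-t)G_0+tG_1$. There is $\beta\in(0,1]$ such that $f_{G_t}(y)\ge\beta^{y+1}/y!$ for all $y$ and all $t\in[0,1]$.

For a small constant $\eta>0$, chosen below, define
$$u(x)=\max\{\log\Psi(x),-\eta n\},\qquad g_n(t)=\frac1n\,\mathbb E_{G_t}u(X).$$
We show that $g_n(0)$ and $g_n(1)$ stay apart, whereas universality forces their difference to vanish.

*Step 1: the endpoints.* Lemma A.1 gives $g_n(0)\to0$. By compactness of $U^c$ and injectivity, there are $K$ and $\gamma>0$ such that $\max_{y<K}|f_H(y)-f_{G_1}(y)|\ge2\gamma$ for all $H\notin U$. Consider the permutation-invariant event
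$$\Big\{\max_{y<K}|N_y/n-f_{G_1}(y)|\le\gamma\Big\}.$$
Its $\mathbb P_{G_1}$-probability tends to one. By Hoeffding's inequality, its probability under $q$ is at most $e^{-cn}+2Ke^{-2\gamma^2n}$. Hence $\limsup g_n(1)<0$.

*Step 2: the derivative.* Write $X'=(X_2,\dots,X_n)$, let $N'$ be its count vector, and put $\Delta_y=u(y,X')-u(0,X')$. Since $u$ is bounded and symmetric,
$$g_n'(t)=\sum_y\big(f_{G_1}(y)-f_{G_0}(y)\big)\,\mathbb E_{G_t}\Delta_y.\tag{12}$$
If $\Psi(0,X')=0$, then $\Psi(y,X')=0$ and $\Delta_y=0$. Otherwise, (2) gives
$$\frac{\Psi(y,X')}{\Psi(0,X')}=\rho_y:=\frac{N_0'+1}{N_y'+1}\cdot\frac1{y!}\prod_{j<y}T_{Q_n,1}(j,X').$$
In both cases $\Delta_y$ lies between $0$ and $\log\rho_y$.

By universality and equivariance, $T_{Q_n,1}(j,X')\to\theta_{G_t}(j)$ in $\mathbb P_{G_t}$-probability for each fixed $j$. The law of large numbers and (2) then give $\rho_y\to1$. Thus $\Delta_y\to0$ in probability for each $y$ and $t$.

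*Step 3: uniform integrability.* Let $\mathcal N=\{N_0'\wedge N_1'\ge\beta^2n/2\}$. Its complement has exponentially small probability, and $|\Delta_y|\le\eta n$ always. On $\mathcal N$, the input $(0,X')$ has $S(0)\ge s:=\min\{A,\beta^2/2\}$.

Suppose in addition that $\Psi(0,X')\ge e^{-\eta n}$. Since $\Gamma$ is permutation invariant, (3) with $K=1$ gives
$$\frac{\beta^2n}2\big(T_{Q_n,1}(0,X')-S(0)\big)^2\le B_1(2+\eta n).$$
Fix $\eta$ so small that, for large $n$, this implies $T_{Q_n,1}(0,X')\ge s/2$. By monotonicity, $T_{Q_n,1}(j,X')\ge s/2$ for all $j$, so $\log\rho_y\ge-C(1+y^2)$. If instead $\Psi(0,X')<e^{-\eta n}$, then $\Delta_y\ge0$. Combining these with $T_{Q_n,1}\le A$, we obtain on $\mathcal N$
$$|\Delta_y|\le C(1+y^2)+\log\frac n{N_y'+1}.$$
As $N'_y$ is binomial, $W=nf_{G_t}(y)/(N_y'+1)$ has mean at most one, and so $\mathbb E(\log W)_+^2\le1$. Also $\log(1/f_{G_t}(y))\le C(1+y^2)$. Therefore $\mathbb E_{G_t}\Delta_y^2\le C(1+y^4)$, uniformly in $n$ and $t$.

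Together with Step 2, this gives $\mathbb E_{G_t}\Delta_y\to0$. Dominated convergence in (12), over both $y$ and $t$, yields $g_n(1)-g_n(0)\to0$. This contradicts Step 1. ∎

### A.3 Proof of Corollary 1.1

If $\Pi$ has full support, the law of large numbers gives condition (ii).

Conversely, a universal $\Pi$ is not concentrated on $\delta_0$. By the law of large numbers it then satisfies (i), and hence (ii). Suppose that some Wasserstein-1 ball of radius $2r$ had $\Pi$-mass zero. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\nu_\theta$ would lie in the concentric open ball of radius $r$ with probability at most $2e^{-2nr^2/A^2}$. This contradicts (ii). ∎

## B Deferred proofs in Section 2

### B.1 Proof of Lemma 2.1

Put $\lambda=4/B_K=(36A^2+16AK)^{-1}$ and $m_y=\mathbb E_\theta N_y$. For $v:\mathbb Z\to[-A,A]$ vanishing outside $\{0,\dots,K-1\}$, define
$$\xi_i=\big(2\theta_i-v(X_i)\big)v(X_i)-2X_i\,v(X_i-1).$$
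With $U_y=\sum_{i:X_i=y}\theta_i-(y+1)N_{y+1}$, we have
$$\Phi(v):=\sum_i\xi_i=\sum_{y<K}\big(2v(y)U_y-v(y)^2N_y\big).$$

Let $\beta_i=\mathbb E\,v(X_i)^2$. The identity $\mathbb E[X_ig(X_i)]=\theta_i\,\mathbb Eg(X_i+1)$ gives $\mathbb E\xi_i=-\beta_i$ and
$$\mathbb E\xi_i^2\le18A^2\beta_i+8\theta_i\,\mathbb E[(X_i+1)v(X_i)^2]\le(18A^2+8AK)\beta_i=\frac{\beta_i}{2\lambda}.$$
Also $|\lambda\xi_i|\le\lambda(3A^2+2AK)\le1$. Using $e^z\le1+z+z^2$ for $|z|\le1$ and independence, we get
$$\mathbb E\,e^{\lambda\Phi(v)}\le\exp\Big(-\frac\lambda2\sum_{y<K}m_yv(y)^2\Big).\tag{13}$$

Let $s_y=\min\{A,(\lambda m_y)^{-1/2}\}$, and let $\mathcal V$ be the grid of functions with $v(y)\in s_y\mathbb Z\cap[-A,A]$ for $y<K$. When we sum (13) over $\mathcal V$, the right side factorizes over $y$. Each factor is at most $3$: either $s_y=A$ and it has three terms, or it is bounded by $\sum_{j\in\mathbb Z}e^{-j^2/2}<3$. Hence
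$$\mathbb E\exp\big(\lambda\max_{\mathcal V}\Phi\big)\le3^K.\tag{14}$$

If $N_y>0$, then $d_y=\bar\theta(y)-S(y)\in[-A,A]$ lies between $0$ and $U_y/N_y$. Set $d_y=0$ otherwise. Round each $d_y$ toward zero to obtain $v\in\mathcal V$. Then $v(y)U_y\ge v(y)^2N_y$, so $\Phi(v)\ge\sum_yv(y)^2N_y$. Consequently,
$$F=\sum_{y<K}d_y^2N_y\le2\max_{\mathcal V}\Phi+2\sum_{y<K}s_y^2N_y .$$
Since $\lambda s_y^2\le1$ and $e^z\le1+2z$ on $[0,1]$, independence gives
$$\mathbb E\exp\Big(\lambda\sum_{y<K}s_y^2N_y\Big)\le\exp\Big(2\lambda\sum_{y<K}s_y^2m_y\Big)\le e^{2K}.$$
By (14) and Cauchy–Schwarz, $\mathbb E\,e^{\lambda F/4}\le(3e^2)^{K/2}\le e^{2K}$. ∎

### B.2 An interpolation lemma

We extend the notation $f_\sigma$ to signed measures by linearity.

**Lemma B.1.** *There is $C_1\ge1$ with the following property. For every $k\ge2$ and every $v\in\mathbb R^k$ with $\|v\|_\infty\le k^{-C_1k}$, some signed measure $\sigma$ of total mass zero satisfies $|\sigma|\le G_\circ/4$ and $f_\sigma(y)=v_y$ for $1\le y\le k$.*

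*Proof.* Let $P_j$ be the orthonormal Legendre polynomials on $[0,A]$. For $j\le k$, both their sup norms and the sums of the absolute values of their coefficients are at most $C^k$. Set $v_0=0$, and define a linear functional on polynomials of degree at most $k$ by $\Lambda(\theta^y)=y!\,v_y$. Put
$$\phi(\theta)=e^\theta\sum_{j\le k}\Lambda(P_j)P_j(\theta).$$
By orthonormality, $\int_0^A\mathrm{Poi}(y;\theta)\phi(\theta)\,\mathrm d\theta=v_y$ for $y\le k$. Moreover, $\|\phi\|_\infty\le C^kk!\,\|v\|_\infty\le1/(8A)$ when $C_1$ is large. Take $\sigma=\phi(\theta)\,\mathrm d\theta-(\int\phi)\,\delta_0$. The atom at zero does not affect $f_\sigma(y)$ for $y\ge1$. ∎

### B.3 Proof of Lemma 2.2

Take $k=\lfloor k_n/(8C_1)\rfloor$, so that $k^{-C_1k}\ge n^{-1/8}$. For each $v\in(n^{-1/4}\mathbb Z\cap[0,n^{-1/8}])^k$, Lemma B.1 gives a prior $G_v=G_\circ+\sigma\in\mathcal G$. There are at least $n^{k/8}$ such vectors $v$, and the events
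$$\mathcal D_v=\Big\{\max_{1\le y\le k}|N_y/n-f_{G_v}(y)|<\tfrac12n^{-1/4}\Big\}$$
are disjoint. Hence some $v$ has $q_0(\mathcal D_v)\le n^{-k/8}$. For $G=G_v$, Hoeffding's inequality gives
$$\mathbb P_G\big(q_0>n^{-k/16}p_G\big)\le\mathbb P_G(\mathcal D_v^c)+n^{k/16}q_0(\mathcal D_v)\le2ke^{-\sqrt n/2}+n^{-k/16}\le\frac1n .$$
Finally, $n^{-k/16}\le e^{-2c_0R_n}$ for $c_0=1/(400C_1)$. ∎

### B.4 Proof of Lemma 2.3

Take $k=\lfloor\kappa(t)/(2C_1)\rfloor$, so that $k^{-C_1k}\ge\sqrt t$. Choose $t_0\le e^{-e}$ small enough that $k\ge\max\{2,4A\}$. Apply Lemma B.1 with $v_k=\sqrt t$ and all other entries zero, and put $u=f_\sigma/f_G$.

Since $|\sigma|\le G/3$, we have $|u|\le\frac13$. Also $\sum_yf_G(y)u(y)^2\ge f_\sigma(k)^2=t$. Scale $\sigma$ down until this sum equals $t$, and let $G_1=G+\sigma$. This is a probability measure, and
$$\chi^2(f_G\|f_{G_1})=\sum_yf_G(y)\frac{u(y)^2}{1+u(y)}\le\frac32t .$$

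Let $s^2=\sum_{y\ge k}f_G(y)u(y)^2$. We have $u(y)=0$ for $1\le y<k$, and $\sum_yf_G(y)u(y)=0$. Cauchy–Schwarz therefore gives $f_G(0)u(0)^2\le s^2/f_G(0)\le e^As^2$, so $s^2\ge t/(1+e^A)$.

For $y\ge k-1$, (2) gives $f_G(y)\ge\frac kAf_G(y+1)$. Applying the triangle inequality, and using $u(k-1)=0$,
$$\Big(\sum_{y\ge k-1}f_G(y)\big(u(y+1)-u(y)\big)^2\Big)^{1/2}\ge\Big(\sqrt{k/A}-1\Big)s\ge\frac s2\sqrt{k/A}.$$
By (2) again,
$$\theta_{G_1}(y)-\theta_G(y)=\theta_G(y)\,\frac{u(y+1)-u(y)}{1+u(y)} .$$
Since $\theta_G\ge a$ by (6), we conclude that $\mathsf{Regret}(\theta_{G_1};G)\gtrsim ks^2\gtrsim t\kappa(t)=\psi(t)$. ∎
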